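\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Joint Limits of R\'enyi Entropy]{Joint Limits of R\'enyi Entropy near Order One\\over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk showed that, over an infinite alphabet, the limits $\alpha\to1+$ and $\cP_n\to\cP$ of the R\'enyi entropy $H_\alpha(\cP_n)$ need not commute. We study the two limits taken together. For any $\cP$ of finite Shannon entropy and any positive $\epsilon_n\to0$, we determine all functions of $t\in\R$ that occur as $\lim_n H_{1+t\epsilon_n}(\cP_n)$. They are given by a L\'evy--Khintchine formula, up to one jump beyond which they are infinite. For the marginals of several random variables with bounded Shannon entropies, we give an exact asymptotic description that is uniform in $\alpha\geq1$, and show that the L\'evy measures live on the almost entropic cone. The finite vectors by which these entropies can exceed the Shannon entropies of the limit fill exactly that cone as $\alpha\to1+$, and the whole cone of nonnegative monotone set functions as $\alpha\to1-$.
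\end{abstract}
\maketitle

\section{Introduction}

The entropies of R\'enyi \cite{renyi} place Shannon entropy in a one-parameter family, whose other members have operational meanings of their own in source coding and hypothesis testing \cite{campbell,csiszar}. For a probability distribution $\cP$ on a countable alphabet and an order $\alpha>0$, they are given by
\begin{equation}
 H_\alpha(\cP)=\frac{1}{1-\alpha}\log\sum_x\cP(x)^\alpha\qquad(\alpha\neq1),
\end{equation}
and by $H_1(\cP)=H(\cP)=-\sum_x\cP(x)\log\cP(x)$. Throughout, logarithms are natural and $\cP_n\to\cP$ means $\lVert\cP_n-\cP\rVert_1\to0$.

On a fixed finite alphabet $H_\alpha(\cP)$ is jointly continuous in its two arguments. On an infinite alphabet, Ho and Yeung \cite{ho} showed that Shannon entropy can jump by any prescribed nonnegative amount along a convergent sequence. Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} extended this to each fixed order $\alpha\in(0,1)$ and proved that there are no jumps for $\alpha>1$. Their main result \cite[Theorem 4.2]{kss} is that for every $\cP$ on $\mathbb{Z}_+$ and every $r\in[0,\infty]$ some sequence $\cP_n\to\cP$ satisfies
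\begin{equation}
\label{eq_kss}
 \lim_{n\to\infty}\lim_{\alpha\to1+}H_\alpha(\cP_n)=H(\cP)+r,\qquad
 \lim_{\alpha\to1+}\lim_{n\to\infty}H_\alpha(\cP_n)=H(\cP).
\end{equation}

The iterated limits are the two extreme ways of approaching the point $(1,\cP)$. They do not tell us how the entropy passes from one value to the other, what happens just below order one, or how the jumps of different marginals are related. These are the questions treated here. Assume that $H(\cP)<\infty$ and that $\epsilon_n\to0$ is a positive sequence. We call
\begin{equation}
 g(t)=\lim_{n\to\infty}H_{1+t\epsilon_n}(\cP_n)-H(\cP)
\end{equation}
a \emph{profile}; the number $r$ in \eqref{eq_kss} is its single value $g(0)$. Theorem \ref{th_one} lists all profiles on $\R$, with no assumption on $\cP_n$ other than $\cP_n\to\cP$. Apart from $g\equiv\infty$, each has the form
\begin{equation}
\label{eq_intro}
 g(t)=b+\int\frac{1-e^{-th}}{t}\,\nu(dh)
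\end{equation}
to the right of a threshold in $[-\infty,0]$, is infinite to the left of it, and may jump at the threshold. Every such function occurs, for every $\cP$ and $(\epsilon_n)$ as above.

We also consider the entropies of all marginals of $k$ random variables at once. For sequences with bounded Shannon entropy, Theorem \ref{th_uniform} describes the possible asymptotic behaviours uniformly in $\alpha\geq1$. When the Shannon entropies have finite limits, Theorem \ref{th_scales} determines the profiles that can occur simultaneously on finitely many separated scales above order one. They are again given by \eqref{eq_intro}, but $b$ and $h$ now range over the almost entropic cone. Theorem \ref{th_many} continues finite profiles below order one. Finally, Theorem \ref{th_cones} shows that the two sides of $\alpha=1$ differ sharply. Finite jumps obtained from above obey all linear inequalities for Shannon entropy, including non-Shannon ones such as that of \cite{zy98}, and no other constraint. Those obtained from below are constrained only by nonnegativity and monotonicity.

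To our knowledge these joint limits have not been classified before. Besides \cite{ho,kss}, the closest work is the following. Shirokov \cite{shirokov} proved inequalities between the jumps of von Neumann entropy, among them subadditivity and, for separable states, monotonicity. For classical distributions and finite limits, the case $m=0$ of Theorem \ref{th_scales} identifies all constraints of this kind. Linden, Mosonyi and Winter \cite{lmw} showed that, at a \emph{fixed} order $\alpha\neq0,1$, nonnegativity and monotonicity are the only homogeneous inequalities for classical R\'enyi entropies. Our construction of jumps below order one follows their use of light uniform components and of upward closed families of sets. Mora and Walczak \cite{mora} discussed a discontinuity at $\alpha=1$ in the thermodynamic limit of Zipf-like distributions. Other borrowed tools are credited where they are used.

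\section{Entropy vectors}

Fix $k\geq1$, let $N=\{1,\ldots,k\}$, and let $\Sigma$ be the family of nonempty subsets of $N$. For $h\in\R^\Sigma$ put $|h|=\max_S|h_S|$. Inequalities, scalar functions and the addition of scalars are applied to vectors coordinatewise. Distributions live on $\mathbb{Z}_+^k$. We write $\cP^S$ for the marginal of $\cP$ on the coordinates in $S$, and
\[
 \bH_\alpha(\cP)=\big(H_\alpha(\cP^S)\big)_{S\in\Sigma},\qquad \bH=\bH_1 .
\]
The \emph{almost entropic cone} $\sE$ is the closure of the set of vectors $\bH(\cQ)$ with $\cQ$ of finite support. It is a convex cone \cite[Theorem 1]{zy97}, and it is contained in the \emph{monotone cone}
\[
 \sM=\{h\in\R^\Sigma: 0\leq h_S\leq h_{S'}\text{ whenever }S\subseteq S'\}.
\]
On $\sM$ we have $|h|=h_N$. For $k=1$ both cones are $[0,\infty)$.

For $s\in\R$ and $u\in[0,\infty]$ define
\begin{equation}
 K_s(u)=\int_0^ue^{-sv}\,dv ,
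\end{equation}
so that $K_0(u)=u$ and $K_s(u)=(1-e^{-su})/s$ for $s\neq0$. This function is increasing in $u$ and nonincreasing in $s$, and $K_s(\lambda u)=\lambda K_{\lambda s}(u)$ for $\lambda>0$. For $s\geq0$ it is $1$-Lipschitz on $[0,\infty)$, where it satisfies
\begin{equation}
\label{eq_K}
 0\leq u-K_s(u)\leq su^2/2,\qquad K_s(u)\leq1/s .
\end{equation}

A \emph{subdistribution} is a function $\cW\geq0$ on $\mathbb{Z}_+^k$ of mass $\lVert\cW\rVert_1\leq1$. For $x$ in its support let $\imath_\cW(x)=(-\log\cW^S(x_S))_{S\in\Sigma}\in\sM$, and put
\begin{equation}
\label{eq_T}
 \bT_s(\cW)=\sum_x\cW(x)\,K_s\big(\imath_\cW(x)\big).
\end{equation}
For a distribution this is the vector of Tsallis entropies of order $1+s$, and
\begin{equation}
\label{eq_TH}
 \bT_s(\cP)=K_s\big(\bH_{1+s}(\cP)\big),\qquad s>-1.
\end{equation}
As $s\to0$, the increasing functions $K_s$ tend locally uniformly to the identity. Hence, \emph{if $s_n\to0$ and one of $\bT_{s_n}(\cP_n)$ and $\bH_{1+s_n}(\cP_n)$ converges in $[0,\infty]^\Sigma$, then the other has the same limit.} We use this without further comment. By monotone convergence it gives, in particular, $\bH_{1+s}(\cP)\to\bH(\cP)$ as $s\to0+$.

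Call subdistributions \emph{separated} if, for each $i\in N$, their $i$th marginals have pairwise disjoint supports. Then $\bT_s$ is additive over them for every real $s$. Finitely many subdistributions of finite support can be separated by renaming the symbols of all but one.

\begin{lemma}
\label{lem_lower}
Let $\cP_n\to\cP$, $\alpha_n\to1$ and $\bH_{\alpha_n}(\cP_n)\to v\in[0,\infty]^\Sigma$. Then $v\geq\bH(\cP)$, and if $v$ is finite then $v-\bH(\cP)\in\sM$.
\end{lemma}
\begin{proof}
Let $B$ be a finite subset of the support of $\cP$. In the sum \eqref{eq_T} for $\bT_{\alpha_n-1}(\cP_n)$, the part over $B$ tends to $\sum_{x\in B}\cP(x)\imath_\cP(x)$, and every other term lies in $\sM$. Now let $B$ exhaust the support.
\end{proof}

Thus $H_{\alpha_n}(\cP_n)\to\infty$ whenever $H(\cP)=\infty$, which is why we shall assume finite entropy. The next lemma is based on a quantitative form of the fact that $\sE$ is closed under truncation, for which see Mat\'u\v{s} and Csirmaz \cite[Lemma 3]{matus}.

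\begin{lemma}
\label{lem_near}
If $\cW$ is a subdistribution of mass $w>0$ and $s>0$, then $\bT_s(\cW)$ is within distance $w\log(2/w)$ of $\sE$.
\end{lemma}
\begin{proof}
Write $\cW=w\cQ$. Since $\imath_\cW=\imath_\cQ+\log(1/w)$, we have $|\bT_s(\cW)-w\bT_s(\cQ)|\leq w\log(1/w)$. It is therefore enough to show that $\bT_s(\cQ)$ is within $\log2$ of $\sE$.

Fix $a\geq0$, put $\ell=\lceil e^a\rceil$, and let $\hat\cQ$ be the empirical distribution of independent samples $X^1,\ldots,X^\ell$ from $\cQ$. Then $\mathbb{E}\,\bH(\hat\cQ)\in\sE$ by convexity. By symmetry, $\mathbb{E}H(\hat\cQ^S)=\mathbb{E}\log\frac{\ell}{1+Y}$, where, given $X^1$, the variable $Y$ is binomial with parameters $\ell-1$ and $q=\cQ^S(X^1_S)$. Conditionally on $X^1$ we have $\mathbb{E}(1+Y)\leq1+\ell q$ and $\mathbb{E}\frac{\ell}{1+Y}=\frac{1-(1-q)^\ell}{q}\leq\min\{\ell,1/q\}$. Jensen's inequality, used once in each direction, gives
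\[
 \log\min\{\ell,1/q\}-\log2\leq\mathbb{E}\Big[\log\frac{\ell}{1+Y}\,\Big|\,X^1\Big]\leq\log\min\{\ell,1/q\}.
\]
As $a\leq\log\ell\leq a+\log2$, the vector $\sum_x\cQ(x)\min\{\imath_\cQ(x),a\}$ is within $\log2$ of $\sE$. Finally, $K_s(u)=\int_0^\infty\min\{u,a\}\,se^{-sa}\,da$, so $\bT_s(\cQ)$ is an average of such vectors, and the distance to $\sE$ is a convex function.
\end{proof}

A distribution $\cU$ is \emph{quasi-uniform} if every $\cU^S$ is uniform on its support. In that case $\imath_\cU$ is constant and equal to $\bH(\cU)$. The following approximation comes from the construction of Chan and Yeung \cite{chan}.

\begin{lemma}
\label{lem_qu}
For every $\eta>0$ there is $C_\eta<\infty$ such that, for each $h\in\sE$, some quasi-uniform $\cU$ satisfies $|\bH(\cU)-h|\leq\eta|h|+C_\eta$.
\end{lemma}
\begin{proof}
Let $\cQ$ have finite support and rational masses with common denominator $\ell$. Let $\cU$ be uniform on the sequences of length $\ell$ and type $\cQ$, each regarded as a $k$-tuple of strings. The marginal $\cU^S$ is permutation invariant and supported on the type class of $\cQ^S$, so it is uniform on that class. By Stirling's formula $\bH(\cU)/\ell\to\bH(\cQ)$ as $\ell\to\infty$. Such vectors are therefore dense in $\sE$, and finitely many of them, say $\bH(\cU_i)/\ell_i$, form an $\eta$-net for $\{h\in\sE:|h|=1\}$.

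Given $h\neq0$, choose the index $i$ that approximates $h/|h|$ and take the product of $\lfloor|h|/\ell_i\rfloor$ copies of $\cU_i$. For $h=0$, or for an empty product, take a point mass. The claim holds with $C_\eta=\max_i|\bH(\cU_i)|$.
\end{proof}

\begin{lemma}
\label{lem_index}
Let $w_{n,z}\geq0$ for $z\in\{0,1,\ldots\}^\Sigma$. If $\sum_zw_{n,z}\to0$ and $\sum_zw_{n,z}|z|\leq C<\infty$ for all $n$, then $\sum_zw_{n,z}\log(1/w_{n,z})\to0$.
\end{lemma}
\begin{proof}
Put $w_n=\sum_zw_{n,z}$, fix $\theta>0$, and let $Z=\sum_ze^{-\theta|z|}<\infty$. Nonnegativity of relative entropy with respect to $e^{-\theta|z|}/Z$ gives
\[
 \sum_zw_{n,z}\log(1/w_{n,z})\leq w_n\log(Z/w_n)+\theta C .
\]
The left side is nonnegative for large $n$. Let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\section{R\'enyi entropy along convergent sequences}

We first split a convergent sequence into a bulk, which behaves continuously, and a light remainder, which carries the whole discontinuity.

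\begin{lemma}
\label{lem_split}
Let $H(\cP)<\infty$, and let $\cP_n=\cV_n+\cW_n$ be distributions, where $\cW_n\geq0$, $0\leq\cV_n\leq2\cP$, and $\cV_n\to\cP$ pointwise. Then $\lVert\cW_n\rVert_1\to0$, $\cP_n\to\cP$, and
\begin{equation}
\label{eq_split}
 \bT_s(\cP_n)=\bT_s(\cP)+\bT_s(\cW_n)+o(1)
\end{equation}
uniformly in $s\geq0$. (For $s=0$ a coordinate may be infinite on both sides.)
\end{lemma}
\begin{proof}
Dominated convergence gives $\lVert\cV_n-\cP\rVert_1\to0$, and the first two claims follow. If $0\leq\cV\leq\cP_n$ has mass $v$, then $\imath_\cV\geq\imath_{\cP_n}$ on the support of $\cV$, and by Jensen's inequality
\[
 \sum_x\cV(x)\big(\imath_\cV(x)-\imath_{\cP_n}(x)\big)_S=\sum_y\cV^S(y)\log\frac{\cP_n^S(y)}{\cV^S(y)}\leq v\log\frac1v .
\]
Apply this to $\cV_n$ and to $\cW_n$, whose masses tend to $1$ and $0$. Since $K_s$ is $1$-Lipschitz, we get $\bT_s(\cP_n)=\bT_s(\cV_n)+\bT_s(\cW_n)+o(1)$ uniformly in $s\geq0$.

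Next, the $S$-coordinate of $\bT_s(\cV_n)-\bT_s(\cP)$ is at most, in absolute value,
\[
 \sum_x|\cV_n(x)-\cP(x)|\,|\imath_\cP(x)|+\sum_y\cP^S(y)\,|\rho_n(y)\log\rho_n(y)|,
\]
where $\rho_n=\cV_n^S/\cP^S$ takes values in $[0,2]$ and tends to $1$ on the support of $\cP^S$. This bound does not depend on $s$. It tends to zero by dominated convergence, because $\sum_x\cP(x)|\imath_\cP(x)|=H(\cP)<\infty$.
\end{proof}

Call a sequence of finite Borel measures $\mu_n$ on $\sE$ \emph{admissible} if
\[
 \mu_n(\sE)\to0\qquad\text{and}\qquad\sup_n\int|h|\,\mu_n(dh)<\infty .
\]
Such sequences describe exactly what can happen at orders $\alpha\geq1$ when the Shannon entropies are bounded.

\begin{theorem}
\label{th_uniform}
Let $\cP$ be a distribution on $\mathbb{Z}_+^k$ with $H(\cP)<\infty$. If $\cP_n\to\cP$ and $\sup_nH(\cP_n)<\infty$, then there is an admissible sequence $(\mu_n)$ such that
\begin{equation}
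\label{eq_uniform}
 \lim_{n\to\infty}\ \sup_{\alpha\geq1}\Big|\bH_\alpha(\cP_n)-\bH_\alpha(\cP)-\int K_{\alpha-1}(h)\,\mu_n(dh)\Big|=0 .
\end{equation}
Conversely, for every admissible sequence there are distributions $\cP_n\to\cP$ of finite support that satisfy \eqref{eq_uniform}.
\end{theorem}
\begin{proof}
In each direction we produce a decomposition as in Lemma \ref{lem_split} for which
\begin{equation}
\label{eq_delta}
 \Delta_n=\sup_{s\geq0}\Big|\bT_s(\cW_n)-\int K_s(h)\,\mu_n(dh)\Big|\longrightarrow0 .
\end{equation}
The dependence of auxiliary objects on $n$ is suppressed.

Suppose first that $(\cP_n)$ is given. Put $\cV_n=\min\{\cP_n,\cP\}$ and $\cW_n=\cP_n-\cV_n$. By \eqref{eq_split} with $s=0$, the sums $\sum_x\cW_n(x)|\imath_{\cW_n}(x)|$ are bounded. We sort the support of $\cW_n$ by the value of $\imath_{\cW_n}$, in the spirit of the decompositions into almost uniform parts in \cite{alon,matveev}. Each set $A_z=\{x:\lfloor\imath_{\cW_n}(x)\rfloor=z\}$ is finite, because its points have mass at least $e^{-z_N-1}$. For nonempty $A_z$ let
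\[
 w_z=\cW_n(A_z),\qquad\cQ_z=\cW_n\mathbf{1}_{A_z}/w_z,\qquad h^z=\bH(\cQ_z)\in\sE .
\]
Since $\cW_n^S$ has mass at most $1$ and $\cW_n^S\geq w_z\cQ_z^S$,
\[
 \sum_x\cQ_z(x)\,\imath_{\cW_n}(x)_S-h^z_S=\sum_y\cQ_z^S(y)\log\frac{\cQ_z^S(y)}{\cW_n^S(y)}\in\Big[0,\log\frac1{w_z}\Big].
\]
Hence $|h^z|\leq|z|+1$, and $|\imath_{\cW_n}(x)-h^z|\leq1+\log(1/w_z)$ for $x\in A_z$. The measures $\mu_n=\sum_zw_z\delta_{h^z}$ are thus admissible, and $\Delta_n\leq\sum_zw_z(1+\log(1/w_z))$. This tends to zero by Lemma \ref{lem_index}.

Suppose now that $(\mu_n)$ is given; only large $n$ need be considered. Let $w_z$ be the $\mu_n$-measure of the cell $\{h\in\sE:\lfloor h\rfloor=z\}$. Keep finitely many cells of positive measure, so that the integral of $|h|$ over the others is at most $1/n$. For each kept cell choose a quasi-uniform $\cU_z$ for which $|\bH(\cU_z)-z|$ is within $1$ of its infimum. By Lemma \ref{lem_qu},
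\[
 |\bH(\cU_z)-h|\leq\eta|h|+C_\eta+3
\]
for every $h$ in the cell and every $\eta>0$. Make the $\cU_z$ separated and put $\cW_n=\sum_zw_z\cU_z$, the sum being over the kept cells. On the support of $\cU_z$ we have $\imath_{\cW_n}=\bH(\cU_z)+\log(1/w_z)$, so
\[
 \Delta_n\leq\frac1n+\eta\int|h|\,d\mu_n+(C_\eta+3)\mu_n(\sE)+\sum_zw_z\log\frac1{w_z}.
\]
By Lemma \ref{lem_index}, letting $n\to\infty$ and then $\eta\to0$ proves \eqref{eq_delta}. Let $\cV_n$ be the restriction of $\cP$ to $\{1,\ldots,n\}^k$, rescaled to mass $1-\lVert\cW_n\rVert_1$, and put $\cP_n=\cV_n+\cW_n$. For large $n$ this is a decomposition as in Lemma \ref{lem_split}.

In both directions, \eqref{eq_split} and \eqref{eq_delta} give \eqref{eq_uniform} with $\bT_{\alpha-1}$ in place of $\bH_\alpha$. In particular $H(\cP_n)$ is bounded. To return to R\'enyi entropies it suffices, by passing to subsequences, to consider orders $\alpha_n=1+s_n$ with either $s_n\to0$ or $\inf_ns_n>0$. In the first case the vectors $\bH_{\alpha_n}(\cP_n)\leq\bH(\cP_n)$ and $\bH_{\alpha_n}(\cP)\leq\bH(\cP)$ are bounded, so by \eqref{eq_K} and \eqref{eq_TH} the replacement costs $o(1)$. In the second case $\int K_{s_n}\,d\mu_n\leq\mu_n(\sE)/s_n\to0$. Also $\bH_{\alpha_n}(\cP_n)-\bH_{\alpha_n}(\cP)\to0$, by the argument of \cite[Theorem 3.1]{kss}: we have $H_\alpha=\frac{\alpha}{1-\alpha}\log\lVert\cdot\rVert_\alpha$, the prefactor is bounded, and
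\[
 \big|\lVert\cP_n^S\rVert_\alpha-\lVert\cP^S\rVert_\alpha\big|\leq\lVert\cP_n-\cP\rVert_1,\qquad\lVert\cP^S\rVert_\alpha\geq\max_x\cP(x)>0 .\qedhere
\]
\end{proof}

\begin{example}
The passage between the two values in \eqref{eq_kss} can be spread over a continuum of scales. Let $k=1$, $0<r<\infty$ and $\mu_n=\int_0^1n^{-u}\delta_{rn^u}\,du$. This sequence is admissible, and $\int K_s\,d\mu_n=\int_0^1K_{sn^u}(r)\,du$. The corresponding distributions satisfy $H(\cP_n)\to H(\cP)+r$ and
\[
 H_{1+n^{-v}}(\cP_n)\to H(\cP)+vr,\qquad0<v\leq1 .
\]
\end{example}

\section{Joint limits as $\alpha\to1+$}

Fix $m\geq0$ and positive sequences $\epsilon_{n,1},\ldots,\epsilon_{n,m}$ that tend to zero as $n\to\infty$, with $\epsilon_{n,j+1}/\epsilon_{n,j}\to0$. We now determine which profiles can appear on these scales together with a given finite jump of the Shannon entropies.

\begin{theorem}
\label{th_scales}
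Let $\cP$ be a distribution on $\mathbb{Z}_+^k$ with $H(\cP)<\infty$, let $r\in\R^\Sigma$, and let $g_1,\ldots,g_m:(0,\infty)\to\R^\Sigma$. There is a sequence $\cP_n\to\cP$ with
\[
 \bH(\cP_n)\to\bH(\cP)+r,\qquad\bH_{1+t\epsilon_{n,j}}(\cP_n)\to\bH(\cP)+g_j(t)\quad(t>0,\ 1\leq j\leq m)
\]
if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] For each $j$ there are a vector $b_j$ and a Borel measure $\nu_j$ on $\sE\setminus\{0\}$, with $\int|h|\,d\nu_j<\infty$, such that
\[
 g_j(t)=b_j+\int K_t(h)\,\nu_j(dh),\qquad t>0 .
\]
\item[(ii)] With the conventions $g_0(0+)=0$ and $b_{m+1}=r$, the vectors
\[
 c_j=b_{j+1}-g_j(0+),\qquad0\leq j\leq m,
\]
belong to $\sE$.
\end{enumerate}
In that case the $\cP_n$ can be chosen with finite support.
\end{theorem}
\begin{proof}
For necessity we use the compactness argument that underlies the classical L\'evy--Khintchine formula. After dropping finitely many terms, Theorem \ref{th_uniform} provides measures $\mu_n$ with $\int|h|\,d\mu_n\leq C$. Let $\nu_{n,j}$ be the image of $\mu_n/\epsilon_{n,j}$ under $h\mapsto\epsilon_{n,j}h$. Then $\int|h|\,d\nu_{n,j}\leq C$, and \eqref{eq_uniform} gives
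\[
 r=\lim_n\int h\,d\mu_n,\qquad g_j(t)=\lim_n\int K_t(h)\,d\nu_{n,j}.
\]
Since $\nu_{n,j}\{|h|\geq\eta\}\leq C/\eta$, along a subsequence each $\nu_{n,j}$ converges vaguely on $\sE\setminus\{0\}$ to a measure $\nu_j$ with $\int|h|\,d\nu_j\leq C$.

Call a radius $R>0$ \emph{regular} if no $\nu_j$ charges $\{|h|=R\}$; all but countably many radii are regular. Pass to a further subsequence along which the bounded vectors $\int_{|h|\leq R_0}h\,d\nu_{n,j}$ converge, for one regular $R_0$ and all $j$. Integrals of continuous functions over a shell between two regular radii converge as well. So there are vectors $b_j$ such that, for every regular $R$,
\begin{equation}
\label{eq_F}
 \int_{|h|\leq R/\epsilon_{n,j}}h\,d\mu_n=\int_{|h|\leq R}h\,d\nu_{n,j}\longrightarrow F_j(R):=b_j+\int_{|h|\leq R}h\,d\nu_j .
\end{equation}
Take regular $\eta<R$. Use the first bound of \eqref{eq_K} on $\{|h|\leq\eta\}$ and the second on $\{|h|>R\}$ to obtain
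\[
 \Big|g_j(t)-F_j(\eta)-\int_{\eta<|h|\leq R}K_t(h)\,d\nu_j\Big|\leq\frac{Ct\eta}{2}+\frac{C}{tR}.
\]
Letting $\eta\to0$ and $R\to\infty$ proves (i). It also follows that $g_j(0+)=b_j+\int h\,d\nu_j=F_j(\infty)$.

Put $F_0\equiv0$ and $F_{m+1}\equiv r$. For $1\leq j<m$ we have $R/\epsilon_{n,j}<\eta/\epsilon_{n,j+1}$ when $n$ is large. Thus, by \eqref{eq_F}, each difference $F_{j+1}(\eta)-F_j(R)$ with $0\leq j\leq m$ is a limit of integrals of $h$ against $\mu_n$ over subsets of $\sE$, and so lies in $\sE$. Letting $\eta\to0$ and $R\to\infty$ proves (ii).

For sufficiency put $\epsilon_{n,0}=1$, $\epsilon_{n,m+1}=\epsilon_{n,m}/n$ and $\lambda_{n,j}=(\epsilon_{n,j}\epsilon_{n,j+1})^{-1/2}$. Let $\mu_n$ be the sum of the following measures. For $0\leq j\leq m$, take an atom of mass $1/\lambda_{n,j}$ at $\lambda_{n,j}c_j$. For $1\leq j\leq m$, restrict $\epsilon_{n,j}\nu_j$ to $\{|h|>\sqrt{\epsilon_{n,j}}\}$ and take its image under $h\mapsto h/\epsilon_{n,j}$. The latter measure has mass at most $\sqrt{\epsilon_{n,j}}\int|h|\,d\nu_j$, so $\mu_n(\sE)\to0$. Moreover
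\[
 \int K_s\,d\mu_n=\sum_{j=0}^mK_{s\lambda_{n,j}}(c_j)+\sum_{j=1}^m\int_{|h|>\sqrt{\epsilon_{n,j}}}K_{s/\epsilon_{n,j}}(h)\,d\nu_j .
\]
For $s=0$ this tends to $\sum_jc_j+\sum_j\int h\,d\nu_j=r$; in particular $(\mu_n)$ is admissible. For $s=t\epsilon_{n,i}$, the number $s\lambda_{n,j}$ tends to $0$ if $j<i$ and to $\infty$ if $j\geq i$, while $s/\epsilon_{n,j}$ tends to $0$ if $j<i$ and to $\infty$ if $j>i$. By dominated convergence the limit is
\[
 \sum_{0\leq j<i}c_j+\sum_{1\leq j<i}\int h\,d\nu_j+\int K_t(h)\,d\nu_i=g_i(t).
\]
The converse part of Theorem \ref{th_uniform} now supplies the distributions $\cP_n$.
\end{proof}

For $m=0$ the theorem says that the finite jumps of the Shannon entropy vector are exactly the points of $\sE$. For $m\geq1$, requiring the measures to live on $\sE$ is stronger than requiring the profiles to take values in $\sE$.

\begin{example}
For $k=2$ the cone $\sE$ is given by $\max\{h_1,h_2\}\leq h_{12}\leq h_1+h_2$. Consider
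\[
 g(t)=\big(K_t(1),\ K_t(1),\ K_t(1)+\tfrac13K_t(3)\big),\qquad t>0 .
\]
Each coordinate is a possible profile of one variable, and $g(t)\in\sE$ because $K_t(3)\leq3K_t(1)$. Nevertheless $g$ is not the profile of a pair. Indeed, in a representation as in (i), the $S$-coordinate of $g$ is the Laplace transform of $b_S\delta_0+\nu\{h_S>v\}\,dv$. Uniqueness of Laplace transforms forces $h_1,h_2\leq1$ $\nu$-almost everywhere and $\nu\{h_{12}=3\}=1/3$. This is impossible on $\sE$.
\end{example}

\section{Joint limits on both sides of $\alpha=1$}

In this section we fix a distribution $\cP$ with $H(\cP)<\infty$ and a positive sequence $\epsilon_n\to0$. A function $g$ on an interval $I\subseteq\R$ is a \emph{profile on $I$} if there is a sequence $\cP_n\to\cP$ with
\begin{equation}
\label{eq_profile}
 \lim_{n\to\infty}\bH_{1+t\epsilon_n}(\cP_n)=\bH(\cP)+g(t),\qquad t\in I .
\end{equation}
Infinite values are allowed. For fixed $t$ the order $1+t\epsilon_n$ is positive when $n$ is large. Profiles are nonincreasing, and they are nonnegative by Lemma \ref{lem_lower}.

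Let $\sC$ be the closure, in the topology of pointwise convergence of functions $\R\to[0,\infty]^\Sigma$, of the set of finite sums
\begin{equation}
\label{eq_sums}
 f(t)=\sum_ja_jK_t(h^j),\qquad a_j>0,\ h^j\in\sE .
\end{equation}
It is closed under sums, positive multiples and pointwise limits. It contains each constant $b\in\sE$, since $\lambda^{-1}K_t(\lambda b)\to b$ as $\lambda\to0$. It also contains $\int K_t(h)\,\nu(dh)$ whenever $\nu$ is a measure on $\sE\setminus\{0\}$ that is finite on compact sets: use Riemann sums on a compact set, and then monotone convergence.

\begin{lemma}
\label{lem_realize}
Every $g\in\sC$ is a profile on $\R$, and the $\cP_n$ in \eqref{eq_profile} can be chosen with finite support.
\end{lemma}
\begin{proof}
First let $\cQ$ have finite support, let $f$ be as in \eqref{eq_sums}, and put $a=\sum_ja_j$. By Lemma \ref{lem_qu} there are quasi-uniform $\cU_{n,j}$ with $\epsilon_n\bH(\cU_{n,j})\to h^j$. For each $n$, separate them from each other and from $\cQ$. For large $n$ put
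\[
 \cQ_n=(1-a\epsilon_n)\cQ+\epsilon_n\sum_ja_j\,\cU_{n,j}.
\]
Then $\cQ_n\to\cQ$, and for every real $t$
\begin{align*}
 \bT_{t\epsilon_n}(\cQ_n)&=\bT_{t\epsilon_n}\big((1-a\epsilon_n)\cQ\big)+\sum_ja_jK_t\Big(\epsilon_n\bH(\cU_{n,j})+\epsilon_n\log\frac1{a_j\epsilon_n}\Big)\\
 &\longrightarrow\bH(\cQ)+f(t).
\end{align*}

Now let $g\in\sC$. It is nonincreasing, so some countable dense set $D\subset\R$ contains all its discontinuities as a map into $[0,\infty]^\Sigma$. Choose sums $f_\ell$ of the form \eqref{eq_sums} that converge to $g$ on $D$. Let $\cQ^{(\ell)}$ be $\cP$ conditioned on $\{1,\ldots,\ell\}^k$. By Lemma \ref{lem_split} with zero remainder, $\cQ^{(\ell)}\to\cP$ and $\bH(\cQ^{(\ell)})\to\bH(\cP)$.

Apply the first paragraph to each pair $(\cQ^{(\ell)},f_\ell)$, and let $\ell$ tend to infinity sufficiently slowly with $n$. This gives distributions $\cP_n\to\cP$ of finite support with $\bT_{t\epsilon_n}(\cP_n)\to\bH(\cP)+g(t)$ for $t\in D$. The left side is monotone in $t$, so the convergence also holds at every continuity point of $g$, and hence everywhere.
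\end{proof}

We need two standard facts about functions on $(0,\infty)$; see \cite[Chapters 1 and 3]{ssv}. First, a finite pointwise limit of finite Laplace transforms of measures on $[0,\infty)$ is again such a transform, and the transform determines the measure. Second, a finite pointwise limit of \emph{Bernstein functions} is a Bernstein function. These are the finite functions of the form
\begin{equation}
\label{eq_bernstein}
 a+\beta t+\int_{(0,\infty)}(1-e^{-th})\,\nu(dh),\qquad a,\beta\geq0,\ \nu\geq0 .
\end{equation}

\begin{lemma}
\label{lem_continue}
Let $k=1$ and $\tau\in(0,\infty]$. Let $\cP_n$ be distributions for which $f(t)=\lim_n\bT_{t\epsilon_n}(\cP_n)$ exists and is finite for $t>-\tau$. Suppose that $f(t)=\beta+\int K_t(h)\,\nu(dh)$ for $t>0$, where $\beta\geq0$ and $\nu$ is a measure on $[0,\infty]$. Then this formula holds for all $t>-\tau$.
\end{lemma}
\begin{proof}
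Fix $\sigma\in(0,\tau)$. By Tonelli's theorem,
\[
 \bT_{t\epsilon_n}(\cP_n)=\int_0^\infty e^{-t\epsilon_nv}\,\cP_n\{x:\imath_{\cP_n}(x)>v\}\,dv ,
\]
and for large $n$ this is finite for all $t\geq-\sigma$. The first fact, applied in the variable $t+\sigma$, gives a measure $\rho$ on $[0,\infty)$ with $f(t)=\int e^{-tv}\rho(dv)$ for $t>-\sigma$. For every real $t$, the expression $\beta+\int K_t\,d\nu$ is the Laplace transform of $\beta\delta_0+\nu\{h>v\}\,dv$. The two transforms agree for $t>0$, so the two measures coincide. Let $\sigma\to\tau$.
\end{proof}

We can now list all joint limits for one variable.

\begin{theorem}
\label{th_one}
Let $\cP$ be a distribution on $\mathbb{Z}_+$ with $H(\cP)<\infty$, and let $\epsilon_n\to0$ be positive. A function $g$ is a profile on $\R$ if and only if either $g\equiv\infty$, or there are $\tau,c\in[0,\infty]$, $b\in[0,\infty)$ and a Borel measure $\nu$ on $(0,\infty]$ such that
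\[
 G(t)=b+\int K_t(h)\,\nu(dh)
\]
is finite for $t>-\tau$, and
\begin{equation}
\label{eq_one}
 g(t)=\begin{cases}G(t),&t>-\tau,\\ G(t)+c,&t=-\tau,\\ \infty,&t<-\tau.\end{cases}
\end{equation}
Every profile is attained by distributions $\cP_n$ of finite support.
\end{theorem}
\begin{proof}
Let $g\not\equiv\infty$ be a profile. The functions $f_n(t)=\bT_{t\epsilon_n}(\cP_n)$ converge to $f=H(\cP)+g$, which is finite for large $t$. On $(0,\infty)$,
\[
 tf_n(t)=\frac1{\epsilon_n}\sum_x\cP_n(x)\big(1-e^{-t\epsilon_n\imath_{\cP_n}(x)}\big)
\]
is a Bernstein function. In particular $tf(t)$ is nondecreasing there, so it is finite for all $t>0$, and it has the form \eqref{eq_bernstein}. Setting $\nu\{\infty\}=a$, we get $f(t)=\beta+\int K_t\,d\nu$ for $t>0$. The number $b=\beta-H(\cP)=\lim_{t\to\infty}g(t)$ is nonnegative.

Let $-\tau=\inf\{t:g(t)<\infty\}\leq0$. Then $g=\infty$ to the left of $-\tau$. To the right of it $g=G$, by Lemma \ref{lem_continue} if $\tau>0$. If $\tau<\infty$, monotonicity of $g$ and monotone convergence give $g(-\tau)\geq\lim_{t\downarrow-\tau}G(t)=G(-\tau)$. This proves \eqref{eq_one}.

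For the converse it is enough, by Lemma \ref{lem_realize}, to show that $g\in\sC$. The function $g\equiv\infty$ is a limit of constants. In the other case $G(1)<\infty$, so $\nu$ is finite on each $[\eta,\infty]$ with $\eta>0$. Since $K_t(\infty)=\lim_{\lambda\to\infty}K_t(\lambda)$, it follows that $G\in\sC$. This settles the case $\tau=\infty$. If $\tau<\infty$ and $0<c<\infty$, then
\[
 \lim_{\lambda\to\infty}\frac{c\,K_t(\lambda)}{K_{-\tau}(\lambda)}=\begin{cases}0,&t>-\tau,\\ c,&t=-\tau,\\ \infty,&t<-\tau.\end{cases}
\]
So the function on the right lies in $\sC$. A further limit shows that it does so for $c=0$ and $c=\infty$ too. Adding it to $G$ gives $g$.
\end{proof}

\begin{remark}
The choice $\tau=0$, $b=0$, $\nu=0$, $c=r$ gives a sequence as in \eqref{eq_kss}, for any $r\in[0,\infty]$. More generally, a finite function $g$ on $(0,\infty)$ is compatible with the jump $r$ in \eqref{eq_kss} exactly when $tg(t)$ is a Bernstein function and $g(0+)\leq r$. For $0<r<\infty$, for instance, $g(t)=r/(1+t)$ occurs, with $\nu(dh)=re^{-h}dh$. The function $re^{-t}$ never occurs, because $tg(t)$ must be nondecreasing.
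\end{remark}

For several variables, the jump at a threshold below order one need not lie in $\sE$, although the rest of the profile is still governed by that cone.

\begin{theorem}
\label{th_many}
Let $\cP$ be a distribution on $\mathbb{Z}_+^k$ with $H(\cP)<\infty$, let $\epsilon_n\to0$ be positive, and let $0<\tau<\infty$. A finite function $g:[-\tau,\infty)\to\R^\Sigma$ is a profile on $[-\tau,\infty)$ if and only if
\begin{equation}
\label{eq_many}
 g(t)=b+\int K_t(h)\,\nu(dh)+c\,\mathbf{1}_{\{t=-\tau\}}
\end{equation}
for some $b\in\sE$, some $c\in\sM$, and some Borel measure $\nu$ on $\sE\setminus\{0\}$ with $\int K_{-\tau}(|h|)\,d\nu<\infty$.
\end{theorem}
\begin{proof}
Let $g$ be a finite profile. Since $g(0)$ is finite, Theorem \ref{th_scales} with $m=1$ gives $b\in\sE$ and $\nu$ such that \eqref{eq_many} holds for $t>0$. Lemma \ref{lem_continue}, applied to each sequence of marginals $\cP_n^S$, extends the formula to $t>-\tau$. As $g(t)\leq g(-\tau)$, monotone convergence shows that $\int K_{-\tau}(|h|)\,d\nu<\infty$, and that \eqref{eq_many} holds at $-\tau$ with
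\[
 c=\lim_{t\downarrow-\tau}\big(g(-\tau)-g(t)\big).
\]
For $t>-\tau$ the function $K_{-\tau\epsilon_n}-K_{t\epsilon_n}$ is nonnegative and nondecreasing on $[0,\infty)$, so it maps $\sM$ into $\sM$. By \eqref{eq_T}, $\bT_{-\tau\epsilon_n}(\cP_n)-\bT_{t\epsilon_n}(\cP_n)\in\sM$ for large $n$. Taking limits gives $c\in\sM$.

For the converse, by Lemma \ref{lem_realize} it is enough to find a member of $\sC$ that equals $c\,\mathbf{1}_{\{t=-\tau\}}$ on $[-\tau,\infty)$. Each $c\in\sM$ is a nonnegative combination of the indicators of its upper level sets. We may therefore assume that $c$ is the indicator of a nonempty family $\mathcal{F}\subseteq\Sigma$ closed under taking supersets.

Take an independent fair bit for every $L\subseteq N$ outside $\mathcal{F}$, including $L=\emptyset$. Let the $i$th variable consist of the bits with $i\notin L$, as in the secret sharing scheme of \cite{isn}. The variables in $S$ then contain the bit of $L$ exactly when $S\not\subseteq L$. If $S\in\mathcal{F}$ they contain every bit, and if $S\notin\mathcal{F}$ they miss the bit of $L=S$. The entropy vector $h\in\sE$ thus has $h_S=|h|>0$ for $S\in\mathcal{F}$ and $h_S<|h|$ otherwise. As $\lambda\to\infty$, the vector $K_t(\lambda h)/K_{-\tau}(\lambda|h|)$ converges in $[0,\infty]^\Sigma$ for every real $t$. Its limit is $c$ for $t=-\tau$ and $0$ for $t>-\tau$, as required.
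\end{proof}

Our last result concerns a single sequence of orders. It needs no bound on the Shannon entropies $H(\cP_n)$.

\begin{theorem}
\label{th_cones}
Let $\cP$ be a distribution on $\mathbb{Z}_+^k$ with $H(\cP)<\infty$, and fix a sequence $\alpha_n\to1$. The set of finite vectors of the form
\[
 \lim_{n\to\infty}\bH_{\alpha_n}(\cP_n)-\bH(\cP),\qquad\cP_n\to\cP,
\]
equals $\sE$ if $\alpha_n>1$ for all $n$, and equals $\sM$ if $\alpha_n<1$ for all $n$.
\end{theorem}
\begin{proof}
Put $\epsilon_n=|\alpha_n-1|$. Suppose that $\alpha_n>1$, and let $\cW_n=\cP_n-\min\{\cP_n,\cP\}$. By Lemma \ref{lem_split} the vector in question is $\lim_n\bT_{\epsilon_n}(\cW_n)$, and $\lVert\cW_n\rVert_1\to0$. It therefore lies in $\sE$ by Lemma \ref{lem_near}. Conversely, each constant $b\in\sE$ is a profile by Lemma \ref{lem_realize}; take $t=1$.

Suppose that $\alpha_n<1$. The vector lies in $\sM$ by Lemma \ref{lem_lower}. Each $c\in\sM$ occurs by Theorem \ref{th_many} with $\tau=1$, $b=0$ and $\nu=0$; take $t=-1$.
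\end{proof}

\section{Conclusions}

The gap between the iterated limits in \eqref{eq_kss} is arbitrary, but the way in which it closes is not. At a distribution of finite entropy, on any scale around $\alpha=1$, the joint limits for one variable are exactly those of Theorem \ref{th_one}. For several variables with bounded Shannon entropies, the behaviour at all orders $\alpha\geq1$ is described by measures on the almost entropic cone. None of these descriptions depends on the limit distribution. In particular, a linear inequality holds for all finite jumps obtained as $\alpha\to1+$ if and only if it holds for Shannon entropy, whereas for $k\geq2$ even subadditivity fails for jumps obtained as $\alpha\to1-$.

For $k\geq2$ we have not classified profiles with infinite coordinates, nor entire profiles along sequences whose Shannon entropies are unbounded. For such sequences Theorem \ref{th_cones} determines the possible finite values at each single $t>0$.

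\end{document}
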